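## ON THE OPTIMAL COST OF REALIZING THE WOLFE CONDITIONS IN REDUCED QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert's piecewise line-search keeps the matrices of a reduced quasi-Newton method positive definite by finding a point that satisfies reduced Wolfe conditions. His termination theorem gives no bound on the cost. We determine the worst-case cost of this task in terms of the initial slope $-\epsilon$. We assume a merit function that is bounded below, a sufficiently large penalty parameter, and uniform regularity near a level set, including bounds on two derivatives of the objective, $p+1$ derivatives of the constraints, and $p\ge1$ derivatives of the tangent basis. A new deterministic search then succeeds within $O(\epsilon^{-(2p+2)/(2p+1)})$ evaluations, which is $O(\epsilon^{-4/3})$ for $p=1$. If the dimension is unrestricted, no algorithm, even a randomized one, achieves a better order. For every $p$, Gilbert's search can require a number of stages of order $\epsilon^{-2}$, however it is tuned. With a direct elimination basis, the bound improves to $O(\epsilon^{-1}\log\log\epsilon^{-1})$.

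**Key words.** equality constrained optimization, evaluation complexity, lower bound, piecewise line-search, reduced quasi-Newton, Wolfe's conditions

**AMS subject classifications.** 90C30, 90C53, 90C60, 65K05

**1. Introduction.** When a function $\phi$ is minimized without constraints by the BFGS method, the step-size along a unit descent direction $u$ is usually required to satisfy the conditions of Wolfe [18]:

$$(1.1)\qquad \phi(x+\alpha u)\le\phi(x)-\omega_1\alpha\epsilon,\qquad \nabla\phi(x+\alpha u)^\top u\ge-\omega_2\epsilon .$$

Here $\epsilon=-\nabla\phi(x)^\top u>0$ and $0<\omega_1<\omega_2<1$. The first inequality secures progress, and the second keeps the updated matrix positive definite. Such a step-size is cheap. If $\phi$ is bounded below and has a Lipschitz gradient, doubling and bisection find one in $O(\log\epsilon^{-1})$ evaluations as $\epsilon\to0$. See [7, 13] for the method and [5, 8] for estimates of this type.

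We ask what the same task costs for the problem

$$(1.2)\qquad \min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is open and $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^m$, $m<n$, are differentiable. The Jacobian $A(x)$ of $c$ is surjective. We are given a right inverse $A^-(x)$ of $A(x)$ and a matrix $Z^-(x)$ whose columns form a basis of its null space. The reduced gradient and the merit function are

$$g(x)=Z^-(x)^\top\nabla f(x),\qquad \Theta(x)=f(x)+\sigma\|c(x)\|.$$

At a point $x$, a reduced quasi-Newton method has a positive definite matrix $B$ of order $n-m$, which defines the reduced direction $-B^{-1}g(x)$. Let $u$ be this direction normalized, or any unit vector with $\epsilon=-g(x)^\top u>0$. The *reduced Wolfe conditions* on the next point $x_+\in\Omega$ are

$$(1.3)\qquad \Theta(x_+)\le\Theta(x)-\omega_1\big(\alpha\epsilon+\beta\bar\sigma\|c(x)\|\big),$$

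$$(1.4)\qquad g(x_+)^\top u\ge-\omega_2\epsilon .$$

Here $\alpha>0$ is the total step-size taken along $u$, $\beta>0$ is the first step-size taken toward the constraints, and $\bar\sigma>0$ is a constant. With $\gamma=g(x_+)-g(x)$ and $\delta=\alpha u$, condition (1.4) gives $\gamma^\top\delta>0$. The BFGS update of $B$ with this pair is therefore positive definite.

A search along a line cannot always realize these conditions. Gilbert [9, 10] introduced a *piecewise line-search* (PLS), whose pieces follow $Z^-(x^i)u$, together with a restoration component in [10], at successive points $x^i$. His decrease condition has a piecewise linear forcing term built during the search; (1.3) is its linear counterpart. His termination theorem [10, Proposition 3.8] says that one of three things happens:

- the PLS succeeds;
- it is interrupted by an update criterion or by too small a penalty parameter;
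- it runs forever, with $\Theta\to-\infty$ or with points tending to the boundary of $\Omega$.

The theorem does not bound the number of stages, although each stage linearizes the constraints and [10, section 3.6] exhibits a run with 2001 of them.

We replace this qualitative statement by a sharp quantitative one. Our hypotheses, Assumptions 2.1, exclude the third alternative and the penalty interruption. They also bound the data near a level set, including two derivatives of $f$, $p+1$ of $c$, and $p$ of $Z^-$. Let $\Delta$ bound the possible decrease of $\Theta$, let $\epsilon\le1$, and put

$$q=\frac{2p+2}{2p+1}.$$

Under these hypotheses we prove the following.

- A new search realizes (1.3)–(1.4) in $O(\Delta\epsilon^{-q}+\log(2/\epsilon))$ evaluations. The constant is independent of $n$, $m$, and $B$, and the search does not need to know the bounds on the data (Proposition 3.4).
- For $\Delta\le1$, small $\epsilon$, and unrestricted dimension, every randomized algorithm needs a number of evaluations of order at least $\Delta\epsilon^{-q}$. This holds with one constraint and the Householder basis, even if we ask only for $\Theta(x_+)\le\Theta(x)$ and $\gamma^\top u>0$ (Proposition 4.2).
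- For every $p$, the PLS needs at least $\epsilon^{-2}/8$ stages on a problem with $n=4$, $\Delta=1$, and $\epsilon\le1/2$, whatever step-sizes it uses (Proposition 4.1).
- With a direct elimination basis, the exponent $q$ can be replaced by $1$, up to a $\log\log$ factor (Proposition 3.5).

The new device is a short *lateral* step, along the reduced gradient, made inside a bisection. It turns the discretization errors that slow the PLS into decrease of the merit function.

Armand and Gilbert [1] extended the PLS to sequential quadratic programming. To our knowledge, no evaluation bound was known for any of these searches. Riemannian methods [12, 16] keep the iterates feasible and tie the vector transport to the retraction, which makes the Wolfe search one-dimensional. For a general transport, even the existence of a Wolfe step is unclear, as Sato and Iwai [17] point out. Other reduced methods avoid (1.4) by using update criteria [3, 14]. Our lower bound uses the dimension-free oracle model of Carmon, Duchi, Hinder, and Sidford [4]. Hiding independent bumps in disjoint intervals is a classical technique, going back to Bakhvalov [2].

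Section 2 states the hypotheses. Section 3 presents and analyzes the search, and section 4 proves the lower bounds. Section 5 draws the consequences for a whole run of the method.

**2. Hypotheses and notation.** Vectors carry the Euclidean norm, and matrices and derivatives carry the induced operator norms. Let $Z(x)$ be the matrix defined by $A^-A+Z^-Z=I$, so that $ZZ^-=I$ and $ZA^-=0$. With the multiplier estimate $\lambda=-A^{-\top}\nabla f$, we have

$$(2.1)\qquad \nabla f=Z^\top g-A^\top\lambda .$$

Fix a starting point $x_1\in\Omega$ and let $\mathcal L=\{x\in\Omega:\Theta(x)\le\Theta(x_1)\}$.

*Assumptions* 2.1. There are an integer $p\ge1$ and numbers $K\ge1$ and $\Delta>0$ with the following properties.

(i) $\Theta\ge\Theta(x_1)-\Delta$ on $\mathcal L$, and $\Omega$ contains $\mathcal U=\{x:\operatorname{dist}(x,\mathcal L)<1/K\}$.

(ii) On $\mathcal U$, the derivatives of $f$ of orders $1,2$, those of $c$ of orders $1,\dots,p+1$, and those of $Z^-$ of orders $0,\dots,p$ are continuous and bounded by $K$. Also $\|A^-\|\le K$ and $\|Z\|\le K$ there.

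(iii) $1/K\le\bar\sigma\le\sigma\le K$, and on $\mathcal L$ we have $\|c\|\le K$ and $\|\lambda\|+\bar\sigma\le\sigma$.

These assumptions are stronger than those of [10, Proposition 3.8], which has no quantitative content. They hold for every $p$, with suitable $K$ and $\Delta$, if the data are smooth, $\mathcal L$ is compact, and $\|\lambda\|+\bar\sigma\le\sigma$ on $\mathcal L$. No convexity is required. Our upper bounds use only two derivatives of $c$.

One *evaluation* at a point tells whether the point is in $\Omega$ and, if so, returns $f,\nabla f,c,A,A^-$, and $Z^-$ there. The letter $C$ denotes positive constants depending only on $K,p,\omega_1,\omega_2$. The phrase "$\mu$ large" means that $\mu$ exceeds such a constant.

**3. The search algorithm.** Throughout this section, Assumptions 2.1 hold, $x\in\mathcal L$, $\|u\|=1$, and $\epsilon=-g(x)^\top u>0$. We write $\bar\epsilon=\min\{1,\epsilon\}$.

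**3.1. Guiding paths and elementary steps.** For $v\in\mathbb R^{n-m}$, let $\Psi(y,v)$ be the value at time $1$ of the solution of

$$(3.1)\qquad \dot\psi=Z^-(\psi)v,\qquad \psi(0)=y.$$

This is the longitudinal guiding path of [9, 10]. The function $c$ is constant along it, and the derivative of $\Theta$ along it is $g^\top v$.

The following informal argument motivates our parameters. A discretization of order $p$ with step $\ell$ makes a relative error of order $\ell^p$. While (1.4) fails, one expects a decrease of order $\epsilon\ell$ per step. The error can cancel this decrease only where $\|g\|$ is at least of order $\epsilon/\ell^p$. There, a step along $-g$ gains an amount of order $\epsilon^2/\ell^{2p}$. The two gains agree when $\ell^{2p+1}$ is of order $\epsilon$, and both are then of order $\epsilon^q$.

We use two kinds of step. The first is ordinary backtracking. A *damped step* from $y\in\mathcal L$ with parameter $s$ is used either with $s=0$, or with $s=\bar\epsilon$ and $y=x$. It leads to $y+\beta d$, where

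$$d=sZ^-(y)u-A^-(y)c(y).$$

Here $\beta$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that $y+\beta d\in\Omega$,

$$\Theta(y+\beta d)\le\Theta(y)-\omega_1\beta\big(s\epsilon+\bar\sigma\|c(y)\|\big),$$

and, if $s=0$, $\|c(y+\beta d)\|\le(1-\beta/2)\|c(y)\|$.

LEMMA 3.1. *A damped step has $\beta\ge1/C$. In particular, it costs at most $C$ evaluations.*

*Proof.* Since $s\le\min\{1,\epsilon\}$ and $\|c(y)\|\le K$, we have $\|d\|\le C$ and $\|d\|^2\le C(s\epsilon+\bar\sigma\|c(y)\|)$. For $\beta\le1/C$, the segment from $y$ to $y+\beta d$ lies in $\mathcal U$. Taylor's formula gives

$$\|c(y+\beta d)\|\le(1-\beta)\|c(y)\|+C\beta^2\|d\|^2,$$

$$f(y+\beta d)\le f(y)-\beta s\epsilon+\beta\lambda(y)^\top c(y)+C\beta^2\|d\|^2 .$$

As $\sigma\ge\|\lambda(y)\|+\bar\sigma$ and $\omega_1<1$, all the tests hold for every $\beta$ below a positive constant. $\square$

The second kind of step discretizes (3.1). Fix an explicit Runge–Kutta method of order $p$, for instance Euler's method if $p=1$. Such methods exist for every $p$. For a vector field whose derivatives of orders $0,\dots,p$ are continuous and bounded by $K$, one step of length $h\le1$ has error at most $Ch^{p+1}$ [11, Theorem II.3.1]. By the chain rule, this constant is independent of the dimension.

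The *move* $S(y,v)$ consists of one Runge–Kutta step of length $1$ for (3.1), followed by $p+2$ Newton steps $z\mapsto z-A^-(z)c(z)$. It costs at most $C$ evaluations.

The search depends on a parameter $\mu\ge2$, which it adjusts itself. Given $\mu$, define

$$\ell=(\bar\epsilon/\mu^3)^{1/(2p+1)},\qquad t_j=2^{-j}\ell,\qquad \rho_j=2^{-3j/4}\mu\ell^{p+1},$$

$$\theta_j=\omega_1+\tfrac12(\omega_2-\omega_1)(1-2^{-j/8}),\qquad J=\min\{j\ge0:t_j\le\bar\epsilon/\mu\},\qquad \zeta=t_J^{2p+2}.$$

The $t_j$ are longitudinal step-sizes, the $\rho_j$ are lateral step-sizes, and $\zeta$ is a feasibility tolerance.

Note that $\ell\to0$ as $\mu\to\infty$, uniformly in $\epsilon$. Since $1/(2p+1)\le1/3\le p/(2p+1)$, we have $\ell\ge\bar\epsilon/\mu$ and $\mu\ell^p\le\bar\epsilon^{1/3}$. Hence, for $0\le j\le J$,

$$(3.2)\qquad \ell^{2p+1}\le\frac{\bar\epsilon}{2\mu}<t_J\le\frac{\bar\epsilon}{\mu},\qquad \rho_j\le\ell,\qquad \rho_j^2\le\epsilon\ell,$$

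$$(3.3)\qquad \zeta\le t_j^{2p+2}\le\frac{2^{-j}\epsilon t_j}{\mu},\qquad \frac{t_j^{p+1}}{\rho_j}\le\frac{2^{-j/4}t_j}{\mu\ell}.$$

Moreover $2^J<2\mu\ell/\bar\epsilon=2(\mu\ell^p)^{-2}$, so that

$$(3.4)\qquad \rho_j/t_j=2^{j/4}\mu\ell^p\le2^{1/4}(\mu\ell^p)^{1/2}\le2\bar\epsilon^{1/6}.$$

LEMMA 3.2. *Let $\mu$ be large. Suppose that $\operatorname{dist}(y,\mathcal L)\le1/(2K)$, $\|c(y)\|\le\zeta$, and $\|v\|\le\ell$. Then $S(y,v)$ is well defined, lies within $C\ell$ of $y$, and satisfies $\|c(S(y,v))\|\le\zeta$ and*

$$(3.5)\qquad |\Theta(S(y,v))-\Theta(y)-g(y)^\top v|\le C(\|v\|^2+\zeta).$$

*If $\|d\|<1/(2K)$ and $\|c(y+d)\|\le\zeta$, then*

$$(3.6)\qquad |\Theta(y+d)-\Theta(y)-g(y)^\top Z(y)d|\le C(\|d\|^2+\zeta).$$

*Finally, if $y\in\mathcal L$, then*

$$(3.7)\qquad \|S(S(y,v/2),v/2)-S(y,v)\|\le C(\|v\|^{p+1}+\zeta).$$

*Proof.* For $\mu$ large, the guiding path and the Runge–Kutta stages stay in a ball of radius $C\ell$ about $y$, contained in $\mathcal U$. The Runge–Kutta point $z^0$ is within $C\|v\|^{p+1}$ of $\Psi(y,v)$. As $c(\Psi(y,v))=c(y)$,

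$$\|c(z^0)\|\le\zeta+C\|v\|^{p+1}\le C\ell^{p+1}.$$

The Newton step from $z^i$ has length at most $K\|c(z^i)\|$, and Taylor's formula gives

$$(3.8)\qquad K^3\|c(z^{i+1})\|\le\big(K^3\|c(z^i)\|\big)^2 .$$

For $\mu$ large we have $K^3\|c(z^0)\|\le1/2$. By induction, the residuals are at least halved, the Newton steps have total length at most $2K\|c(z^0)\|$, and they stay in $\mathcal U$. Thus

$$(3.9)\qquad \|S(y,v)-\Psi(y,v)\|\le C(\|v\|^{p+1}+\zeta).$$

Since $2^{p+2}\ge4p+4$, inequalities (3.8) and (3.2) give, for $\mu$ large,

$$\|c(S(y,v))\|\le C\ell^{(2p+2)^2}=C\ell^{2p+2}(\ell^{2p+1})^{2p+2}\le\zeta .$$

For $d$ as in the statement, Taylor's formula for $c$ gives $\|A(y)d\|\le2\zeta+K\|d\|^2/2$. Expanding $f$ and using (2.1), $\|\lambda(y)\|\le K^2$, and $\sigma\le K$, we obtain (3.6).

By (3.9), $d=S(y,v)-y$ differs from $Z^-(y)v$ by at most $C(\|v\|^2+\zeta)$. Hence (3.6) implies (3.5).

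Finally, $\Psi(\Psi(y,v/2),v/2)=\Psi(y,v)$. By Gronwall's inequality, $\Psi(\cdot,v/2)$ is Lipschitz near $y$ with constant at most $\exp(K\ell)$. Three applications of (3.9) now give (3.7). $\square$

**3.2. The search algorithm.** The algorithm maintains a current point $a$, a total step-size $\alpha$, and a trial point $b$.

THE SEARCH WITH LATERAL STEPS.

1. Let $a$ be the result of a damped step from $x$ with $s=\bar\epsilon$, and let $\beta$ be its step-size. Set $\alpha=\beta\bar\epsilon$ and $\mu=2$.

2. While $\|c(a)\|>\zeta$, replace $a$ by the result of a damped step from $a$ with $s=0$.

3. Set $b=S(a,\ell u)$. If $\Theta(b)\le\Theta(a)-\omega_1\epsilon\ell$, replace $a$ by $b$, add $\ell$ to $\alpha$, and repeat step 3.

4. For $j=0,\dots,J-1$, do the following.

   (a) If $g(b)\ne0$, compute $w=S(b,-\rho_j\,g(b)/\|g(b)\|)$. If $\Theta(w)\le\Theta(a)-(j+1)\epsilon\ell$, replace $a$ by $w$, add $t_j$ to $\alpha$, and go to step 3.

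   (b) Compute $y=S(a,t_{j+1}u)$. If $\Theta(y)>\Theta(a)-\theta_{j+1}\epsilon t_{j+1}$, set $b=y$. Otherwise replace $a$ by $y$, add $t_{j+1}$ to $\alpha$, and set $b=S(y,t_{j+1}u)$.

5. Double $\mu$ and go to step 2.

Two rules apply throughout. Whenever $a$ receives a value, (1.4) is tested at $a$, and the search stops with $x_+=a$ if it holds. Whenever a move meets a point outside $\Omega$, the search goes to step 5.

Let us comment on step 4. Part (b) imitates the bisection of [7, 13], but two half moves do not end where the full move ended, so the bracket could be lost. Part (a) guards against this: either it produces a substantial decrease, or it shows that $g(b)$ is too small for the discrepancy to matter. The factor $j+1$ makes this decrease pay for the bisections that preceded it.

The number $\beta$ in (1.3) is the one found in step 1, after which (1.3) holds at $a$. Every later change of $a$ decreases $\Theta$ by at least $\omega_1\epsilon$ times the increase in $\alpha$. Hence *the current point always satisfies* (1.3) *and belongs to* $\mathcal L$.

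**3.3. Finite termination and cost.** The main point is that the bracket survives.

LEMMA 3.3. *There is a constant $\mu_0\ge2$, depending only on $K,p,\omega_1,\omega_2$, such that step 5 is never reached with $\mu\ge\mu_0$.*

*Proof.* Let $\mu$ be large. After step 2 we have $\|c(a)\|\le\zeta$. By Lemma 3.2, this remains true, each trial point $b$ is within $C\ell$ of $\mathcal L$ and satisfies $\|c(b)\|\le\zeta$, and all moves are well defined. So step 5 can be reached only by completing the loop in step 4.

We claim that at the start of pass $j$ of this loop, and at its end with $j=J$,

$$(3.10)\qquad b=S(a,t_ju)\quad\text{and}\quad D:=\Theta(b)-\Theta(a)+\theta_j\epsilon t_j>0 .$$

For $j=0$, this is the failure of the test in step 3. Assume (3.10) for some $j<J$, and assume that step 4(a) does not leave the loop. In the first alternative of step 4(b), the claim for $j+1$ is immediate.

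Consider the second alternative. Let $a$ and $b$ denote the old points, and let $b'=S(y,t_{j+1}u)$ be the new trial point. We have

$$(3.11)\qquad \Theta(y)\le\Theta(a)-\theta_{j+1}\epsilon t_j/2 .$$

If $g(b)\ne0$, the rejection of $w$ and (3.5) give

$$\Theta(a)-(j+1)\epsilon\ell<\Theta(w)\le\Theta(b)-\rho_j\|g(b)\|+C(\rho_j^2+\zeta).$$

Since $\Theta(b)-\Theta(a)\le D$, it follows from (3.2) and (3.3) that

$$(3.12)\qquad \rho_j\|g(b)\|\le D+C(j+1)\epsilon\ell .$$

This also holds if $g(b)=0$.

By (3.7) and (3.3), $\|b'-b\|\le Ct_j^{p+1}$. Apply (3.6) at $b$, and then use (3.12) and (3.3):

$$(3.13)\qquad \Theta(b)-\Theta(b')\le C\big(\|g(b)\|\,t_j^{p+1}+t_j^{2p+2}\big)\le\frac C\mu\Big(D+(j+1)2^{-j/4}\epsilon t_j\Big).$$

Now $\theta_{j+1}-\theta_j$ is a positive constant times $2^{-j/8}$, and $(j+1)2^{-j/8}$ is bounded. For $\mu$ large, independently of $j$, the right-hand side of (3.13) is therefore less than $D+(\theta_{j+1}-\theta_j)\epsilon t_j$. This gives

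$$\Theta(b')>\Theta(a)-\theta_{j+1}\epsilon t_j .$$

Subtracting (3.11), we get $\Theta(b')>\Theta(y)-\theta_{j+1}\epsilon t_{j+1}$, which is the claim for $j+1$.

If the loop is completed, (3.10) with $j=J$, (3.5), and $\zeta\le t_J^2$ give

$$-\theta_J\epsilon t_J<t_J\,g(a)^\top u+Ct_J^2 .$$

Since $t_J\le\epsilon/\mu$ and $\theta_J\le(\omega_1+\omega_2)/2$, the point $a$ satisfies (1.4) for $\mu$ large. But then the search would have stopped when $a$ received its value. $\square$

We can now prove the main result.

PROPOSITION 3.4. *Suppose that Assumptions 2.1 hold and that $0<\omega_1<\omega_2<1$. Let $x\in\mathcal L$, $\|u\|=1$, and $\epsilon=-g(x)^\top u>0$. The search of section 3.2 stops at a point $x_+\in\mathcal L$ satisfying (1.3) and (1.4), with $\beta\ge1/C$ and $\alpha\ge\bar\epsilon/C$. It uses at most*

$$(3.14)\qquad C\big(T\,\bar\epsilon^{-(2p+2)/(2p+1)}+\log(2/\bar\epsilon)\big)$$

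*evaluations, where $T=\Theta(x)-\Theta(x_+)\le\Delta$. The lateral moves that it accepts have total reduced length $\sum\rho_j\le2\bar\epsilon^{1/6}\alpha$.*

*Proof.* By Lemma 3.3, $\mu\le2\mu_0$ throughout. Hence $\mu$ takes at most $C$ values, and for each of them

$$\epsilon\ell\ge\bar\epsilon^{\,q}/C,\qquad J+1+\log(K/\zeta)\le C\log(2/\bar\epsilon).$$

By Lemma 3.1, step 1 costs at most $C$ evaluations. Each damped step in step 2 reduces $\|c\|$ by a fixed factor, so one execution of step 2 costs at most $C\log(2/\bar\epsilon)$.

Call a *round* the work from one entry into step 3 until the next entry, a jump to step 5, or termination. Suppose that a round returns to step 3 from pass $j$ of step 4(a), or directly from step 3, in which case we take $j=0$. This round costs at most $C(j+1)$ evaluations and decreases $\Theta$ by at least $\omega_1(j+1)\epsilon\ell$. As $\Theta$ is bounded below on $\mathcal L$, there are finitely many such rounds, and together they cost at most $CT\bar\epsilon^{-q}$.

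For each value of $\mu$ there is at most one other round, which costs at most $C(J+1)$. So the search terminates, and (3.14) holds.

The search stops only when (1.4) holds, and (1.3) always holds. The bounds on $\beta$ and $\alpha$ follow from step 1 and Lemma 3.1. Each accepted lateral move, of reduced length $\rho_j$, accompanies an increase of $t_j$ in $\alpha$. The last assertion thus follows from (3.4). $\square$

By the last assertion, the sum of the reduced components of the accepted steps differs from $\delta=\alpha u$ by at most $2\bar\epsilon^{1/6}\|\delta\|$. For small $\epsilon$, the vector $\delta$ therefore keeps its meaning as the reduced displacement.

The inequality $\|\lambda\|+\bar\sigma\le\sigma$ is used only at the starting points of damped steps. If it is not known in advance, it can be tested there, as in [10].

**3.4. Direct elimination bases.** Suppose that $A=(A_1\ A_2)$ with $A_2$ nonsingular on $\Omega$, and take

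$$Z^-=\begin{pmatrix}I\\-A_2^{-1}A_1\end{pmatrix},\qquad A^-=\begin{pmatrix}0\\A_2^{-1}\end{pmatrix}.$$

Then $Z=(I\ \ 0)$ is constant, and lateral steps become unnecessary. We modify the search as follows. Delete step 4(a), and take $\ell=1/\mu$ and $\zeta=t_J^3$, with $t_j$ and $J$ defined from this $\ell$. Let a move be one Euler step followed by $\lceil\log_2\log_2(1/\zeta)\rceil$ Newton steps.

PROPOSITION 3.5. *Suppose that the hypotheses of Proposition 3.4 hold with $p=1$ and that $Z$ is constant on $\Omega$. The modified search realizes (1.3) and (1.4) in at most*

$$C\big(T/\bar\epsilon+\log(2/\bar\epsilon)\big)\log\log(16/\bar\epsilon)$$

*evaluations.*

*Proof.* We still have $\bar\epsilon/(2\mu)<t_J\le\bar\epsilon/\mu$. Lemma 3.2 remains valid, because by (3.8) the residual after $i$ Newton steps is at most $2^{-2^i}$ for $\mu$ large.

Since $ZZ^-=I$ and $ZA^-=0$ at every point, $Z(S(y,v)-y)=v$. In the proof of Lemma 3.3, the vector $d=b'-b$ therefore satisfies $Zd=0$, that is, $d=A^-(b)A(b)d$. Hence

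$$\|d\|\le K(2\zeta+K\|d\|^2/2).$$

As $\|d\|\le C\ell$, this gives $\|d\|\le C\zeta$ for $\mu$ large. By (3.6),

$$\Theta(b)-\Theta(b')\le C\zeta\le Ct_Jt_j^2\le (C/\mu)\,2^{-j}\epsilon t_j .$$

This implies the bound (3.13), and the rest of that proof is unchanged.

In the count of Proposition 3.4, we now have $\epsilon\ell\ge\bar\epsilon/C$, and each move costs at most $C\log\log(16/\bar\epsilon)$ evaluations. $\square$

**4. Lower bounds.** We now ask only for a point $x_+$ such that

$$(4.1)\qquad \Theta(x_+)\le\Theta(x_1)\quad\text{and}\quad g(x_+)^\top u>g(x_1)^\top u .$$

These inequalities follow from the reduced Wolfe conditions at $x_1$, for any constants $\omega_1,\omega_2\in(0,1)$ and any forcing term. In both examples, $x_1$ is feasible and $g(x_1)=-\epsilon u$, so $u$ is the direction given by $B=I$.

Fix a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$.

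**4.1. A difficult case for the PLS.** With one constraint, every PLS of [9, 10], including the version with resetting, generates points of $\Omega$ of the form

$$(4.2)\qquad x^0=x_1,\qquad x^{i+1}=x^i+s_iZ^-(x^i)u+s_i'A^-(x^i),\qquad s_i\ge0,\quad s_i'\in\mathbb R .$$

PROPOSITION 4.1. *For each $\epsilon\in(0,\frac12]$ there is a problem with $n=4$, $m=1$, and $g(x_1)=-\epsilon u$ that has the following properties. It satisfies Assumptions 2.1 for every $p$, with $\Delta=1$ and $K$ depending only on $p$. Every sequence (4.2) in $\Omega$ needs at least $1/(8\epsilon^2)$ steps to reach a point satisfying (4.1).*

*Proof.* Write $x=(\bar x,x_{(4)})$ with $\bar x\in\mathbb R^3$. Let $R=(x_{(1)}^2+x_{(2)}^2)^{1/2}$, $\Omega=\{R>0,\ 0<x_{(3)}<2\}$, and $P=R^2/x_{(3)}^2$. Define

$$c(x)=\tfrac12(\|\bar x\|^2-1),\qquad f(x)=4(P-1)^2-\epsilon H(x_{(4)}),$$

where $H(0)=0$ and $H'(s)=1-\chi(s-1/(2\epsilon))$. Then $\epsilon H\le1$.

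Take $A^-=(\bar x,0)/\|\bar x\|^2$, and let $w=(-x_{(2)},x_{(1)},0)/R$. The columns of $Z^-$ are $(w,1)$, $(w,0)$, and $(\bar x\times w/\|\bar x\|,0)$. Finally, take $x_1=(1/\sqrt2,0,1/\sqrt2,0)$, $u=(1,0,0)$, $\sigma=4$, and $\bar\sigma=1$.

We have $\Theta(x_1)=0$ and $\Theta\ge-1$. On $\mathcal L$, $|P-1|\le1/2$ and $|c|\le1/4$, so $\bar x$ stays in a fixed compact subset of its domain. Since $f$ is invariant under scaling of $\bar x$, we have $\lambda=0$. Assumptions 2.1 follow. Since $P$ is invariant under rotation about the third axis, $g(x)^\top u=-\epsilon H'(x_{(4)})$. Also $g(x_1)=-\epsilon u$.

Step $i$ of (4.2) adds $s_i$ to $x_{(4)}$ and gives $\bar x^{i+1}=\nu_i\bar x^i+s_iw(x^i)$ for some scalar $\nu_i$. Thus $x^{i+1}_{(3)}=\nu_ix^i_{(3)}$ and $R(x^{i+1})^2=\nu_i^2R(x^i)^2+s_i^2$. It follows that

$$P(x^{i+1})=P(x^i)+s_i^2/(x^{i+1}_{(3)})^2\ge P(x^i)+s_i^2/4 .$$

Suppose that (4.1) holds after $k$ steps. Its first inequality gives $P\le3/2$, so $\sum s_i^2\le2$. Its second gives $\sum s_i>1/(2\epsilon)$. By the Cauchy–Schwarz inequality, $k\ge1/(8\epsilon^2)$. $\square$

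**4.2. A difficult case for every algorithm.** We use a standard choice of $Z^-$ and $A^-$. For a constraint $c=y-\varphi$, where $y$ is the last variable and $\varphi$ depends on the others, put $\xi=\nabla\varphi$ and $s=(1+\|\xi\|^2)^{1/2}$. The orthonormal basis given by a Householder reflection, and the Moore–Penrose inverse, are

$$(4.3)\qquad Z^-=\begin{pmatrix}I-\dfrac{\xi\xi^\top}{s(s+1)}\\[2mm] \xi^\top/s\end{pmatrix},\qquad A^-=\frac1{s^2}\begin{pmatrix}-\xi\\1\end{pmatrix}.$$

In this case $Z=Z^{-\top}$.

PROPOSITION 4.2. *For each $p\ge1$ there are $K_p\ge1$ and $\epsilon_p>0$ with the following property. Let $0<\epsilon\le\epsilon_p$ and $0<\Delta\le1$, and suppose that*

$$N=\big\lfloor\Delta\,(20\epsilon)^{-(2p+2)/(2p+1)}\big\rfloor\ge4 .$$

*There is a finite family of problems with $m=1$, $n=5N^2+2$, $\Omega=\mathbb R^n$, and $Z^-,A^-$ given by (4.3), such that:*

(i) *each member satisfies Assumptions 2.1 with $p,K_p,\Delta$, and $x_1=0$, and has $g(0)=-\epsilon u$ for a common unit vector $u$;*

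(ii) *for every randomized algorithm making at most $N/4-1$ evaluations, there is a member on which its output satisfies (4.1) with probability at most $1/4$.*

*This remains true if evaluations return the derivatives of all orders of the data.*

*Proof.* In this proof, the constants in $O(\cdot)$ depend only on $p$.

*Step* 1. We construct the family. Put $\tau=(20\epsilon)^{1/(2p+1)}$ and $r=\tau^{p+1}$, so that

$$r^2=20\epsilon\tau,\qquad Nr^2\le\Delta .$$

The variables are $x=(t,z_1,\dots,z_N,y)$, with $t,y\in\mathbb R$ and $z_i\in\mathbb R^{5N}$. A member of the family is specified by vectors $v_1,\dots,v_N$, each belonging to the canonical basis of $\mathbb R^{5N}$.

Let $\chi_i(t)=\chi(t/\tau-i)$. The derivative of $\chi_i$ has compact support in $I_i=(i\tau,(i+1)\tau)$. Let $W(w)=\chi(4\|w\|^2)$. This function vanishes near $0$, equals $1$ on a neighborhood of $\{\|w\|\ge1/2\}$, and has first and second derivatives bounded independently of the dimension. Let $H(0)=0$ and $H'=1+\chi_0-2\chi_{N+1}$. Define

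$$f(x)=-\tfrac53\epsilon H(t)+r^2\sum_{i=1}^NW\big(z_i/r-\chi_i(t)v_i\big),$$

$$c(x)=y-\varphi,\qquad \varphi=\tfrac43t-2r\tau\sum_{i=1}^N\chi_i'(t)\sin(v_i^\top z_i/\tau).$$

As $t$ crosses $I_i$, a well of depth $r^2$ in the variable $z_i$ slides from $0$ to $rv_i$. The constraint is designed so that the guiding path follows it closely. Let $u$ be the first canonical vector of $\mathbb R^{n-1}$.

*Step* 2. We check Assumptions 2.1. Since $H\le2(N+2)\tau\le6N\tau$,

$$(4.4)\qquad f(x)\ge-\tfrac12Nr^2+r^2\sum_{i=1}^NW\big(z_i/r-\chi_i(t)v_i\big)\ge-\Delta/2 .$$

Also $f(0)=c(0)=0$.

Near any $t$, at most one $\chi_i'$ is nonzero. Hence $\partial_tf=O(\epsilon)$ and $\|\nabla_zf\|^2=O(Nr^2)=O(1)$. The Hessian of $f$ in $z$ is block diagonal with bounded blocks. The mixed derivative is $O(r/\tau)$, and $\partial_t^2f=O(r^2/\tau^2)$. So the first two derivatives of $f$ are $O(1)$.

Locally, $\varphi-\frac43t$ is zero or is $\tau^{p+1}$ times a fixed smooth function, with bounded derivatives, of $(t/\tau-i,\ v_i^\top z_i/\tau)$. Its derivatives of order $k\le p+1$ are therefore $O(\tau^{p+1-k})$. By (4.3) and the chain rule, $A^-$, $Z$, and the derivatives of $Z^-$ up to order $p$ are $O(1)$.

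Finally, $\|\lambda\|\le\|\nabla f\|=O(1)$. We may thus take $\bar\sigma=1$ and a common $\sigma=O(1)$ with $\sigma\ge\|\lambda\|+1$. By (4.4), $|c|\le1/2$ on $\mathcal L$. So Assumptions 2.1 hold with some $K_p$.

*Step* 3. We show that, for $\epsilon_p$ small enough,

$$(4.5)\qquad g(x)^\top u\le-\epsilon\quad\text{whenever } t\le(N+1)\tau .$$

Let $X=Z^-u$, so that $g^\top u=\nabla f^\top X$. The function $f$ does not depend on $y$, and by (4.3),

$$X_t=1-\frac{\xi_t^2}{s(s+1)},\qquad X_z=-\frac{\xi_t}{s(s+1)}\,\xi_z .$$

For $t\le\tau$ we have $\xi_t=4/3$, $\xi_z=0$, and $s=5/3$. Then $X_t=3/5$, $X_z=0$, and $g^\top u=-\epsilon H'(t)\le-\epsilon$. At the origin, $\nabla_zf=0$ and $H'=1$, so $g(0)=-\epsilon u$. This completes the proof of (i).

Now let $t\in[i\tau,(i+1)\tau]$ with $1\le i\le N$. Then $H'(t)=2$ and $\xi_t=4/3+O(\tau)$. The only possibly nonzero block of $\xi_z$ is

$$\xi_{z_i}=-2r\chi_i'(t)\cos(v_i^\top z_i/\tau)\,v_i=O(\tau).$$

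Since $\xi_t/(s(s+1))=3/10+O(\tau)$, we get

$$X_t=\tfrac35+O(\tau),\qquad X_{z_i}=\big(\tfrac35+O(\tau)\big)\,r\chi_i'(t)\cos(v_i^\top z_i/\tau)\,v_i .$$

With $G=v_i^\top\nabla W(z_i/r-\chi_i(t)v_i)=O(1)$, it follows that

$$g^\top u=-\tfrac{10}3\epsilon X_t+r^2\chi_i'(t)\,G\,\Big[\big(\tfrac35+O(\tau)\big)\cos(v_i^\top z_i/\tau)-X_t\Big].$$

If $G\ne0$, then $\|z_i\|\le3r/2$. The cosine is then $1+O(\tau^{2p})$ and the bracket is $O(\tau)$. As $r^2\chi_i'(t)=O(\epsilon)$, we obtain $g^\top u=-2\epsilon+O(\epsilon\tau)$, which proves (4.5).

A point satisfying (4.1) therefore has $t>(N+1)\tau$, so that $\chi_i(t)=1$ for $1\le i\le N$. It also has $f\le\Theta\le0$. By (4.4), at least $N/2$ of the terms $W$ are then less than $1$. Hence

$$(4.6)\qquad \|z_i/r-v_i\|<1/2$$

for at least $N/2$ indices $i$.

*Step* 4. We bound the probability of finding such a point. Choose the $v_i$ independently and uniformly. Replace evaluations by an oracle that, at a point $x$, discloses $v_i$ if $t\in I_i$ or if (4.6) holds, and discloses nothing else.

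This oracle is at least as informative as an evaluation of all derivatives. Indeed, if $v_i$ is not disclosed at $x$, then $\chi_i$ is identically $0$ or $1$ near $t$. Near $x$, the $i$th term of $\varphi$ vanishes, and the $i$th term of $f$ is $r^2W(z_i/r)$ or the constant $r^2$, respectively. The answer thus determines all the data near $x$.

Fix the random choices of the algorithm, and count its output as a last query. There are at most $N/4$ queries. Call $v_i$ *guessed* if it is first disclosed at a query with $t\notin I_i$. The intervals $I_i$ are disjoint, so at most $N/4$ vectors are disclosed without being guessed. By step 3, success requires at least $N/4$ guessed vectors.

Distinct canonical vectors are at distance $\sqrt2$. A query therefore tests, through (4.6), at most one candidate for each $v_i$. Given the previous answers, an undisclosed $v_i$ is uniformly distributed over the candidates not yet excluded, and there are at least $5N-N/4\ge4N$ of these. Each query thus guesses at most $N/(4N)=1/4$ vectors in expectation.

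The expected total number of guessed vectors is at most $N/16$. By Markov's inequality, the probability of success is at most $1/4$. Averaging over the random choices of the algorithm, we find a member of the family for which (ii) holds. $\square$

For fixed $\Delta\le1$ and $K\ge K_p$, Propositions 3.4 and 4.2 show that the dimension-free worst-case cost is exactly of order $\epsilon^{-(2p+2)/(2p+1)}$ as $\epsilon\to0$.

The problems just constructed also admit a direct elimination basis, obtained by eliminating $y$. With that basis, Proposition 3.5 applies and the cost is $O(\epsilon^{-1}\log\log\epsilon^{-1})$. The choice of basis, whose practical importance was observed in [10, section 5], can therefore change the exponent for the same $f$ and $c$.

**5. Convergence result.** We now place the search in the outer method. At iteration $k$, let $B_k$ be any symmetric positive definite matrix, with condition number $\kappa_k$, and let $\eta_k\in[0,1]$. Write $g_k=g(x_k)$ and $c_k=c(x_k)$.

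If $g_k=0$ and $c_k=0$, the method stops. If only $g_k=0$, it takes a damped step with $s=0$. Otherwise, it obtains $x_{k+1}$ by the search of section 3.2, along the unit vector $u_k$ in the direction

$$-\frac{B_k^{-1}g_k}{\|B_k^{-1}g_k\|}-\eta_k\frac{g_k}{\|g_k\|}.$$

We write $\epsilon_k=-g_k^\top u_k$. The choice $\eta_k=0$ gives the direction of [10], while $\eta_k>0$ is the classical safeguard of tilting toward steepest descent. By (1.4), a BFGS update can follow every search.

PROPOSITION 5.1. *Under Assumptions 2.1, the method is well defined, and*

$$(5.1)\qquad \sum_k\Big[(\kappa_k^{-1}+\eta_k^2)\|g_k\|^2+\|c_k\|\Big]\le C\Delta .$$

*Its first $k$ iterations use at most $C\big(\Delta\,\epsilon_*^{-q}+k\log(2/\epsilon_*)\big)$ evaluations, where $\epsilon_*$ is the least of $1$ and the numbers $\epsilon_i$ of the searches made in these iterations.*

*Proof.* Suppose that $g_k\ne0$. We have $g_k^\top B_k^{-1}g_k\ge\kappa_k^{-1/2}\|g_k\|\,\|B_k^{-1}g_k\|$, and the direction above has norm at most $2$. Hence

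$$\epsilon_k\ge\tfrac12(\kappa_k^{-1/2}+\eta_k)\|g_k\|>0 .$$

Since $\epsilon_k\le K^2$, Proposition 3.4 gives $\alpha\ge\epsilon_k/C$ and $\beta\ge1/C$. By (1.3),

$$\Theta(x_k)-\Theta(x_{k+1})\ge(\epsilon_k^2+\|c_k\|)/C .$$

If $g_k=0$, Lemma 3.1 gives a decrease of at least $\|c_k\|/C$, at a cost of at most $C$ evaluations. The decreases sum to at most $\Delta$, which proves (5.1). Summing (3.14) in the same way gives the bound on the cost. $\square$

Inequality (5.1) comes from Zoutendijk's classical argument [19]; the new information is the cost. Gilbert's convergence theorem [10, Proposition 4.2] assumes that $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. Under Assumptions 2.1, (5.1) shows that in an infinite run:

- $c_k\to0$ for arbitrary matrices;
- $\liminf\|g_k\|=0$ if $\sum1/\kappa_k=\infty$, and $g_k\to0$ if $\{\kappa_k\}$ is bounded;
- $g_k\to0$ for arbitrary matrices if $\eta_k=\min\{1,\|g_k\|\}$.

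We do not claim convergence with $\eta_k=0$ and no condition on the matrices. Even without constraints, the Wolfe conditions alone do not ensure the convergence of BFGS [6].

**6. Conclusions.** Without constraints, the Wolfe conditions cost a logarithmic number of evaluations. With equality constraints and a prescribed tangent basis, under Assumptions 2.1, their dimension-free worst-case cost is of order $\epsilon^{-(2p+2)/(2p+1)}$. Searches that only reorient the tangent direction and restore feasibility, as in (4.2), cannot beat the order $\epsilon^{-2}$. Moves of order $p$ combined with short lateral steps attain the optimal order.

Our lower bound uses a dimension that grows as $\epsilon\to0$ and an objective with only two uniformly bounded derivatives. The optimal exponent in fixed dimension, or for smoother objectives, remains open. We have not studied the local rate of convergence of the outer method or tested the search numerically.

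## REFERENCES

[1] P. ARMAND AND J. CH. GILBERT (2000), *A piecewise line-search technique for maintaining the positive definiteness of the matrices in the SQP method*, Comput. Optim. Appl., 16, pp. 121–158.

[2] N. S. BAKHVALOV (1959), *On the approximate calculation of multiple integrals*; English translation in J. Complexity, 31 (2015), pp. 502–516.

[3] R. H. BYRD AND J. NOCEDAL (1991), *An analysis of reduced Hessian methods for constrained optimization*, Math. Programming, 49, pp. 285–323.

[4] Y. CARMON, J. C. DUCHI, O. HINDER, AND A. SIDFORD (2020), *Lower bounds for finding stationary points I*, Math. Programming, 184, pp. 71–120.

[5] S. CHEWI, S. BUBECK, AND A. SALIM (2022), *On the complexity of finding stationary points of smooth functions in one dimension*, arXiv:2209.07513.

[6] Y.-H. DAI (2002), *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13, pp. 693–701.

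[7] R. FLETCHER (1980), *Practical Methods of Optimization, Volume 1*, John Wiley & Sons, Chichester.

[8] S. FRIDOVICH-KEIL AND B. RECHT (2020), *Approximately exact line search*, arXiv:2011.04721.

[9] J. CH. GILBERT (1991), *Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization*, Math. Programming, 50, pp. 1–28.

[10] J. CH. GILBERT (1997), *On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization*, SIAM J. Optim., 7, pp. 780–813.

[11] E. HAIRER, S. P. NØRSETT, AND G. WANNER (1993), *Solving Ordinary Differential Equations I*, 2nd ed., Springer, Berlin.

[12] W. HUANG, K. A. GALLIVAN, AND P.-A. ABSIL (2015), *A Broyden class of quasi-Newton methods for Riemannian optimization*, SIAM J. Optim., 25, pp. 1660–1685.

[13] C. LEMARÉCHAL (1981), *A view of line-searches*, in Optimization and Optimal Control, Lecture Notes in Control and Information Science 30, Springer, pp. 59–78.

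[14] T.-W. LIU AND D.-H. LI (2007), *A cautious BFGS update for reduced Hessian SQP*, Numer. Algorithms, doi:10.1007/s11075-007-9075-5.

[15] J. NOCEDAL AND M. L. OVERTON (1985), *Projected Hessian updating algorithms for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 22, pp. 821–850.

[16] W. RING AND B. WIRTH (2012), *Optimization methods on Riemannian manifolds and their application to shape space*, SIAM J. Optim., 22, pp. 596–627.

[17] H. SATO AND T. IWAI (2013), *A new, globally convergent Riemannian conjugate gradient method*, arXiv:1302.0125.

[18] P. WOLFE (1969), *Convergence conditions for ascent methods*, SIAM Rev., 11, pp. 226–235.

[19] G. ZOUTENDIJK (1970), *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, pp. 37–86.
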